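\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\bS}{\mathbb S}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{On the H\"older stable recovery of two coefficients in the Helmholtz equation from scattering data at two frequencies}
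\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse medium scattering at finitely many frequencies is exponentially unstable, so a good fit to the data is not expected to say much about the accuracy of a reconstruction. We show that it does for the planar Helmholtz equation with two real coefficients. For a class of analytic reference media, we construct a linear functional of the two-frequency far-field residual which vanishes on all linearized data. Together with finitely many samples of the residual, it determines, up to constants, the $H^{-1}$ distance to every medium in a $C^1\times L^\infty$ neighborhood (after a change of variables if that medium is anisotropic). Consequently, the nonlinear inverse problem is H\"older stable at a dense subset of an explicit open set of smooth media, although its linearization is not. With three frequencies, this holds at a dense subset of all smooth isotropic media. For boundary data the exponent is $1/2$, which is optimal.
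\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\mathbb R^2$ be the unit disc and $\bS$ its boundary. A medium is a pair of real bounded coefficients $a=I+\gamma$ and $n=1+\eta$, where $a$ is symmetric and uniformly positive definite, and $\gamma,\eta$ vanish outside $\bar\Omega$. Jumps across $\bS$ are allowed. An incident wave $u^i=e^{i\omega x\cdot\zeta}$, with $\omega>0$ and $\zeta\in\bS$, produces the total field $u=u^i+u^s$, where $u^s$ is outgoing and
\begin{equation}\label{eqn:prob}
\nabla\cdot a\nabla u+\omega^2nu=0\quad\mbox{in }\mathbb R^2,\qquad
u^s(x)=\frac{e^{i\omega|x|}}{\sqrt{|x|}}\Lambda^\omega(\hat x,\zeta)+O(|x|^{-3/2}),\quad \hat x=\frac{x}{|x|}.
\end{equation}
The scattering data at two frequencies $\omega_1<\omega_2$ are $\Lambda=(\Lambda^{\omega_1},\Lambda^{\omega_2})$. They are unchanged by the pushforward
\[
\Phi_*(a,n)=\Big(\frac{D\Phi\,a\,D\Phi^\top}{\det D\Phi},\frac{n}{\det D\Phi}\Big)\circ\Phi^{-1}
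\]
under a diffeomorphism $\Phi$ of $\bar\Omega$ that fixes $\bS$ pointwise.

Zhou \cite{Zhou} recovers scalar $\gamma$ and $\eta$ from $\Lambda$ by neural networks which are modeled on the regularized pseudo-inverse $F_\alpha^\dag$ of the linearization
\[
\Lambda^\omega(\hat x,\zeta)\approx c_\omega\int_\Omega\big(\eta-(\hat x\cdot\zeta)\gamma\big)e^{i\omega(\zeta-\hat x)\cdot y}\dd y,\qquad c_\omega=\frac{e^{i\pi/4}\omega^2}{\sqrt{8\pi\omega}}.
\]
In the experiments of \cite[Section 5]{Zhou}, fine features of the medium are largely missed. For anisotropic media, the reconstruction $(a_0,n_0)$ is judged by comparing its own scattering data $\Lambda_0$ with the measured data $\Lambda$. This leads to the question of the present work: \emph{does the residual $\Lambda-\Lambda_0$ reveal the size of the error, including the features that are too fine to be reconstructed?}

We measure the error in $H^*:=(H^1(\Omega))^*$. Its norm $\|\cdot\|_*$ is equivalent to the $H^{-1}(\mathbb R^2)$ norm of the extension by zero. For a scalar $a_0$, we write
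\begin{equation}\label{eqn:rho}
\Gamma=a-a_0I,\qquad \nu=n-n_0,\qquad \rho=\|\Gamma\|_*+\|\nu\|_*.
\end{equation}

\begin{definition}[H\"older stability at a medium]
The inverse problem is \emph{H\"older stable at} $(a_0,n_0)$ if there are $C,\kappa>0$ such that $\rho\le C\|\Lambda-\Lambda_0\|_{L^2}^\kappa$ for all isotropic media $(a,n)$ in a $C^1(\bar\Omega)\times L^\infty(\Omega)$ neighborhood of $(a_0,n_0)$.
\end{definition}

The existing theory suggests a negative answer. On balls of finite smoothness, the known estimates at a fixed frequency are logarithmic \cite{BIY,HH,Stefanov}. The constructions of Mandache \cite{Mandache} and Isaev \cite{Isaev} for the Schr\"odinger equation show that no uniform H\"older estimate is possible, even with an interval of frequencies. Lipschitz estimates are available when \emph{both} media lie in a prescribed finite-dimensional set \cite{AS,AV,Bourgeois}, or in special infinite-dimensional classes \cite{GHH}. We are not aware of an earlier H\"older estimate at finitely many fixed frequencies in which one of the media ranges over a full ball.

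Nevertheless, the answer is positive. For the reference media of Definition \ref{def:media}, we construct a real linear functional $\cD$ of the residual such that
\begin{equation}\label{eqn:main}
C^{-1}\rho^2\le \cD+M|\Lambda-\Lambda_0|_\infty^2\le C\rho^2
\end{equation}
for all nearby isotropic media (see Theorem \ref{thm:est}), and for nearby anisotropic media after a pushforward (see Corollary \ref{cor:aniso}). Here $|\cdot|_\infty$ is the maximum over the measured frequencies and over an equiangular grid of $n_\theta$ sources and $n_\theta$ receivers. It follows that the problem is H\"older stable at a dense subset of an open set of smooth media, and this open set contains every smooth medium with $a_0$ constant in $\Omega$ (see Theorem \ref{thm:holder}). With a third frequency, the open set becomes the set of all smooth positive isotropic media. There is no conflict with \cite{Isaev,Mandache}, since our constants depend on the reference medium.

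The effect comes from multiple scattering, and the linearized problem has no H\"older estimate. To see the mechanism formally, take $a=a_0=n_0=1$. The Born series in the forward direction reads
\[
\frac{\Lambda^\omega(\zeta,\zeta)}{c_\omega}=\int\eta+\frac{\omega^2}{4\pi^2}\int\frac{|\hat\eta(\xi)|^2}{|\xi+\omega\zeta|^2-\omega^2-i0}\dd\xi+\cdots.
\]
The linear term does not depend on $\omega$. For a rapidly oscillating $\eta$, the difference between the two frequencies is therefore about $(\omega_2^2-\omega_1^2)\|\eta\|_{H^{-1}}^2$. The main work is to reproduce this cancellation at a variable medium, and to retain positivity when the leading coefficient is also perturbed, up to the interface $\bS$.

Several ingredients have precedents. Simonetti \cite{Simonetti} argued that multiple scattering carries subwavelength information to the far field. Rigidity through the sign of a second variation goes back to Ambarzumian \cite{Amb}, and the sign found here is akin to that of the Burnett coefficients in periodic homogenization \cite{COV}. We use Vekua's complex Riemann function \cite{Vekua}, and a variational identity of Kohn's type \cite{Kohn} with a homogenization corrector as the trial function. The closest work in method is that of Mu\~noz-Thon and Stefanov \cite{MS}. They prove local rigidity at one frequency in dimensions at least three by fixing a gauge, identifying the kernel of the linearization and using compactness. Our proof shares this outline, but the fine scales are controlled by the quadratic term, which yields a rate.

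Section \ref{sec:prop} studies products of solutions for the reference medium. The functional $\cD$ is defined and analyzed in Section \ref{sec:est}, and the main theorems are proved in Section \ref{sec:stab}. Standard estimates are collected in Appendix \ref{app}. All pairings $\langle\cdot,\cdot\rangle$ are bilinear, repeated tensor indices are summed, and integrals without a domain are over $\Omega$. Constants may depend on the reference medium and the frequencies.

\section{Properties of products of solutions}\label{sec:prop}

\subsection{Reference media}

For $x,y\in\mathbb R^2$, put $z=x_1+ix_2$, $z^*=x_1-ix_2$, $\xi=y_1+iy_2$ and $\xi^*=y_1-iy_2$, and let $\partial=\partial_z$, $\bar\partial=\partial_{z^*}$. We denote by $\cA$ the functions of $x$, or of $(x,y)$, that extend holomorphically in these variables to a neighborhood of the closed unit polydisc. The subclass $\cE$ consists of the entire functions of finite order. For positive $a_0,n_0\in C^\infty(\bar\Omega)$, we set
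\[
L_E=\nabla\cdot a_0\nabla+En_0,\qquad m=n_0/a_0,\qquad q=\Delta\sqrt{a_0}/\sqrt{a_0}.
\]
Then $L_Eu=0$ if and only if $(q-\Delta)(\sqrt{a_0}u)=Em\sqrt{a_0}u$.

\begin{definition}\label{def:media}
A medium with positive $a_0,n_0\in C^\infty(\bar\Omega)$ is \emph{regular} if $\log a_0,m\in\cA$, and \emph{polynomial} if $\log a_0$ and $m$ are polynomials on $\Omega$. It is \emph{admissible} if there are $\beta,\tau\in C^\infty(\bar\Omega;\mathbb C)$ with
\begin{equation}\label{eqn:adm}
\bar\partial\beta=-m\,\partial a_0,\qquad \bar\partial\tau=2\beta\,\partial m-m\,\partial\beta,
\end{equation}
such that the Hermitian Toeplitz matrix with first row $(a_0,\beta/m,\tau/m^2)$ is positive definite on $\bar\Omega$.
\end{definition}

\begin{remark}\label{rem:class}
If $a_0$ is constant, then the medium is admissible for every $n_0$, with $\beta=\tau=0$. Admissibility is an open condition in $C^\infty(\bar\Omega)^2$, because $\beta$ and then $\tau$ can be corrected by the Cauchy transform, which is continuous on $C^\infty(\bar\Omega)$. The polynomial media are dense among all smooth positive media.

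Large variations of $a_0$ are also possible. Let $m$ be constant and $a_0=c+\sum_lf_l(x\cdot\zeta_l)$ be a finite sum with $c>0$, smooth $f_l\ge0$ and $\zeta_l\in\bS\subset\mathbb C$. Then one can take $\beta=-m\sum_l f_l\bar\zeta_l^2$ and $\tau=m^2\sum_l f_l\bar\zeta_l^4$. Finally, the reconstruction $\Re F_\alpha^\dag\Lambda$ of \cite{Zhou} is the restriction of a band-limited function, and it defines a regular admissible medium when $\alpha$ is fixed and $\Lambda$ is small.
\end{remark}

Let $E_1=\omega_1^2$ and $E_2=\omega_2^2$. We treat two cases together.
\begin{enumerate}
\item[(I)] \textbf{Two frequencies.} The reference medium is regular and admissible, and $E_0=0$.
\item[(II)] \textbf{Three frequencies.} The reference medium is regular, the data include a third frequency $\omega_0\in(0,\omega_1)$, and $E_0=\omega_0^2$.
\end{enumerate}
In case (I), no static data are used. For $E\in\{E_0,E_1,E_2\}$, let $d_E=\prod_{E_j\ne E}(E-E_j)^{-1}$ be the weights of the second divided difference.

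\subsection{Kernels with prescribed behavior on the diagonal}

An \emph{$E$-kernel} is a function $K\in\cA$ with $K(x,y)=K(y,x)$ that solves $L_EK=0$ in each variable. It should be viewed as a superposition of products $u(x)v(y)$ of solutions. The next lemma produces $E$-kernels in the form $K=\tilde K/\sqrt{a_0(x)a_0(y)}$. It involves the complex planes $\Pi=\{z^*=\xi^*=0\}$ and $\Pi^*=\{z=\xi=0\}$.

\begin{lemma}\label{lem:goursat}
Let the medium be regular, $E\ge0$, and $G(x,y)\in\cA$ be symmetric. Then there is a symmetric $\tilde K\in\cA$ with $(q(x)-\Delta_x)\tilde K=Em(x)\tilde K$ that agrees with $G$ on $\Pi$, on $\Pi^*$ and on the diagonal. If the medium is polynomial and $G\in\cE$, then $\tilde K\in\cE$.
\end{lemma}

\begin{proof}
The equation is $\partial\bar\partial u=Vu$ with $V=(q-Em)/4$. We work on a closed polydisc of radius $\varrho>1$ near which $V$ and $G$ are holomorphic, and choose $\lambda\ge1$ with $|V|\le\lambda^2$ there. The Riemann function $\cR(x;s,t)$ is the holomorphic solution of $\cR=1+\int_s^z\int_t^{z^*}V\cR$. With $\ell=|z-s|+|z^*-t|$, successive approximation gives
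\begin{equation}\label{eqn:riemann}
|\cR|\le e^{\lambda\ell},\qquad |\partial\cR|,\ |\bar\partial\cR|\le\lambda e^{\lambda\ell},\qquad |\partial\bar\partial(\cR^2)|\le4\lambda^2e^{2\lambda\ell}.
\end{equation}
Since $\cR=1$ when $s=z$ or $t=z^*$, the functions $\int_0^z\varphi(s)\cR\dd s$ and $\int_0^{z^*}\varphi(t)\cR\dd t$ solve the equation for every holomorphic $\varphi$. In particular,
\[
\cV\varphi(x)=\varphi(0)\cR(x;0,0)+\int_0^z\varphi'(s)\cR(x;s,0)\dd s
\]
is a solution that equals $\varphi(z)$ on $z^*=0$ and $\varphi(0)$ on $z=0$. Define $\cV^*$ by exchanging the roles of $z$ and $z^*$. Then
\[
K^\circ=(\cV\otimes\cV)(G|_\Pi)+(\cV^*\otimes\cV^*)(G|_{\Pi^*})-G(0,0)\cR(x;0,0)\cR(y;0,0)
\]
is a symmetric solution that agrees with $G$ on $\Pi\cup\Pi^*$. For every holomorphic $f$, so is
\[
\tilde K=K^\circ+\Big(\int_0^z\!\!\int_0^{\xi^*}+\int_0^\xi\!\!\int_0^{z^*}\Big)f(s,t)\cR(x;s,t)\cR(y;s,t)\dd t\dd s.
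\]
The condition on the diagonal is $\int_0^z\int_0^{z^*}f\cR^2=g$, where $g(x)=\frac12(G-K^\circ)(x,x)$. Both sides vanish on $zz^*=0$, so it is equivalent to
\[
f+\int_0^z\!\!\int_0^{z^*}f(s,t)\,\partial\bar\partial(\cR^2)\dd t\dd s=\partial\bar\partial g.
\]
Integrating along segments and using \eqref{eqn:riemann}, we see that the integral operator has norm at most $4/9$ for the norm $\sup e^{-5\lambda(|z|+|z^*|)}|f|$. Hence there is a unique solution, and $|f|\le2e^{10\lambda\varrho}\sup|\partial\bar\partial g|$. For a polynomial medium, $V$ is a polynomial and $\lambda$ can be taken to grow polynomially with $\varrho$. If also $G\in\cE$, all the functions above are therefore entire of finite order.
\end{proof}

Near the diagonal we use $X=(x+y)/2$ and $h=x-y$, and identify $h$ with $h_1+ih_2$. Symmetric functions are even in $h$.

\begin{lemma}\label{lem:jet}
Let $U,U'\in\cA$ be symmetric with $(q(x)-\Delta_x)U=m(x)U'$, and let $k\ge1$. Suppose that $U=p(X,h)+O(|h|^{2k+2})$ and $U'=p'(X,h)+O(|h|^{2k})$, where $p$ and $p'$ are homogeneous polynomials in $h$ of degrees $2k$ and $2k-2$. Then
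\begin{equation}\label{eqn:transport}
\Delta_hp=-mp',\qquad 2\nabla_X\cdot\nabla_hp=-(h\cdot\nabla m)p'.
\end{equation}
Given $p'$, these equations and the restriction of $p$ to $\Pi\cup\Pi^*$ determine $p$.
\end{lemma}

\begin{proof}
Insert $\Delta_x=\Delta_h+\nabla_X\cdot\nabla_h+\frac14\Delta_X$ and $m(x)=m(X)+\frac12h\cdot\nabla m(X)+O(|h|^2)$. The terms of degrees $2k-2$ and $2k-1$ give \eqref{eqn:transport}. The difference of two solutions is harmonic in $h$, so it has the form $\alpha_1(X)h^{2k}+\alpha_2(X)\bar h^{2k}$. Since $\nabla_X\cdot\nabla_h=2(\partial\partial_{\bar h}+\bar\partial\partial_h)$, the second equation gives $\bar\partial\alpha_1=\partial\alpha_2=0$. Thus $\alpha_1$ is determined on $\Pi$, and $\alpha_2$ on $\Pi^*$.
\end{proof}

We can now construct the combination of products that replaces forward scattering at a variable medium.

\begin{prop}\label{prop:kernel}
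In cases {\rm(I)} and {\rm(II)}, there are $E$-kernels $K_E$, $E\in\{E_0,E_1,E_2\}$, with the following properties.
\begin{enumerate}
\item[\rm(i)] In case {\rm(I)}, $K_{E_0}$ is constant.
\item[\rm(ii)] $\cK:=\sum_Ed_EK_E=O(|x-y|^4)$.
\item[\rm(iii)] The fully symmetric tensor $P_{ijkl}=\partial_{x_i}\partial_{x_j}\partial_{y_k}\partial_{y_l}\cK|_{y=x}$ is real, and $P_{ijkl}S^{ij}S^{kl}>0$ on $\bar\Omega$ for every real symmetric matrix $S\ne0$.
\end{enumerate}
If the medium is polynomial, then $K_E\in\cE$.
\end{prop}

\begin{proof}
In case (I), let $\sigma=a_0$ and take $\beta,\tau$ from Definition \ref{def:media}. We may assume that $\beta,\tau\in\cA$, or that $\beta,\tau\in\cE$ if the medium is polynomial. Indeed, $\int_0^{z^*}$ is a right inverse of $\bar\partial$ on both classes, so $\beta$ differs from a solution in the class by a holomorphic function in $C^\infty(\bar\Omega)$. We replace that function by a nearby polynomial, correct $\tau$ by a small Cauchy transform, and then treat $\tau$ in the same way. In case (II), let $\sigma=1$ and $\beta=\tau=0$. In both cases, \eqref{eqn:adm} and the Toeplitz condition hold with $\sigma$ in place of $a_0$.

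For $\zeta\in\bS\subset\mathbb C$ and $k=0,1,2$, put
\[
\varpi=\sigma+2\Re\Big(\frac{\beta\zeta^2}{m}+\frac{\tau\zeta^4}{m^2}\Big),\qquad
p_{2k}(X,h)=\frac{m^k}{2\pi(2k)!}\int_\bS\varpi\,(h\cdot\zeta)^{2k}\dd\zeta,
\]
where ${\rm d}\zeta$ is arc length and the coefficients are evaluated at $X$. Explicitly, $p_0=\sigma$ and
\[
p_2=\tfrac14\big(m\sigma|h|^2+\Re(\beta h^2)\big),\qquad
p_4=\tfrac1{192}\big(3m^2\sigma|h|^4+4m\Re(\beta h^3\bar h)+\Re(\tau h^4)\big).
\]
These functions belong to $\cA$, respectively $\cE$. For $k=1,2$, they satisfy
\begin{equation}\label{eqn:p}
\Delta_hp_{2k}=mp_{2k-2},\qquad 2\nabla_X\cdot\nabla_hp_{2k}=(h\cdot\nabla m)p_{2k-2}.
\end{equation}
The first identity is clear from the integral. In the second, the coefficients of $h$, $h^2\bar h$ and $h^3$ give
\[
\partial(m\sigma)+\bar\partial\beta=\sigma\partial m,\quad
\partial(m^2\sigma)+\bar\partial(m\beta)=2m\sigma\partial m+\beta\bar\partial m,\quad
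\partial(m\beta)+\bar\partial\tau=3\beta\partial m.
\]
These follow from \eqref{eqn:adm}, and the remaining coefficients are their conjugates.

Let $\tilde K_E$ be given by Lemma \ref{lem:goursat} with $G=\sqrt{\sigma(x)\sigma(y)}-Ep_2+E^2p_4$. In case (I), $G$ is itself a solution for $E=0$, and we take $\tilde K_0=G$. For $j=1,2$, the difference $U_j=(\tilde K_{E_j}-\tilde K_{E_{j-1}})/(E_j-E_{j-1})$ vanishes on the diagonal, equals $-p_2+(E_j+E_{j-1})p_4$ on $\Pi\cup\Pi^*$, and satisfies
\[
(q-\Delta_x)U_j=m(\tilde K_{E_j}+E_{j-1}U_j),\qquad \tilde K_{E_j}+E_{j-1}U_j=p_0+O(|h|^2).
\]
Lemma \ref{lem:jet} and \eqref{eqn:p} give $U_j=-p_2+O(|h|^4)$. Hence $U=(U_2-U_1)/(E_2-E_0)=\sum_Ed_E\tilde K_E$ is $O(|h|^4)$. It equals $p_4$ on $\Pi\cup\Pi^*$ and satisfies $(q-\Delta_x)U=m(U_2+E_0U)$. A second application of Lemma \ref{lem:jet} gives $U=p_4+O(|h|^6)$.

Set $K_E=\tilde K_E/\sqrt{a_0(x)a_0(y)}$. Then (i) and (ii) hold, and
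\[
P_{ijkl}S^{ij}S^{kl}=\frac{m^2}{2\pi a_0}\int_\bS\varpi\,(S\zeta\cdot\zeta)^2\dd\zeta.
\]
On $\bS$, the function $\zeta^2(S\zeta\cdot\zeta)$ is a nonzero polynomial of degree at most two in $\zeta^2$. The integral is therefore positive by the Toeplitz condition.
\end{proof}

We also need $\cK':=\sum_Ed_EEK_E$. It equals $-n_0^{-1}L_0\cK$, with $L_0$ acting in $x$, so (ii) implies
\begin{equation}\label{eqn:Kprime}
\cK'=O(|x-y|^2),\qquad \partial_{x_i}\partial_{y_k}\cK'|_{y=x}=m^{-1}P_{ijkj}.
\end{equation}
By (iii), the last matrix is positive definite.

\subsection{Injectivity of the linearized operator}

Let $Y_0=(Y_0^1,Y_0^2)$ solve $L_0Y_0=0$ in $\Omega$ with $Y_0=x$ on $\bS$. By \cite{BMN}, $Y_0$ is a diffeomorphism of $\bar\Omega$. To exclude pushforwards, we impose one of two gauge conditions:
\begin{enumerate}
\item[(G1)] $\Gamma$ is scalar;
\item[(G2)] $\langle\Gamma^{ij},\partial_iY_0^k\,\partial_j\psi\rangle=0$ for $k=1,2$ and all $\psi\in C^\infty(\bar\Omega)$ that vanish on $\bS$.
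\end{enumerate}

\begin{prop}\label{prop:inj}
Let the medium be regular. Let $\Gamma=\Gamma^\top$ and $\nu$ be real elements of $H^*$ that satisfy {\rm(G1)} or {\rm(G2)}. Suppose that
\begin{equation}\label{eqn:lin}
\langle\Gamma^{ij},\partial_{x_i}\partial_{y_j}K|_{y=x}\rangle=E\langle\nu,K|_{y=x}\rangle
\end{equation}
for $E=E_1,E_2$ and all $E$-kernels $K$. Then $\Gamma=0$ and $\nu=0$.
\end{prop}

\begin{proof}
We identify $H^*$ with the elements of $H^{-1}(\mathbb R^2)$ supported in $\bar\Omega$. Given a polynomial $\varphi$ in one variable, apply Lemma \ref{lem:goursat} with $G=\varphi(\frac{z+\xi}2)(z-\xi)^2$. Lemma \ref{lem:jet} with $p'=0$ shows that $\tilde K=G+O(|h|^4)$. Thus \eqref{eqn:lin} gives $\langle\mu,\varphi(z)\rangle=0$, where $\mu=(\Gamma^{11}-\Gamma^{22}+2i\Gamma^{12})/a_0$. Define a real vector field $Z\in L^2_{\rm loc}$ by $Z^1+iZ^2=(4\pi z)^{-1}*\mu$. Then $4\bar\partial(Z^1+iZ^2)=\mu$, and the Laurent expansion shows that $Z=0$ outside $\bar\Omega$. Put
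\[
\Gamma_Z=a_0(\nabla Z+\nabla Z^\top)-\nabla\cdot(a_0Z)I,\qquad \nu_Z=-\nabla\cdot(n_0Z).
\]
For all $u,v\in C^\infty(\bar\Omega)$, integration by parts gives
\begin{equation}\label{eqn:gauge}
\langle\Gamma_Z^{ij},\partial_iu\,\partial_jv\rangle-E\langle\nu_Z,uv\rangle=-\int(Z\cdot\nabla u)L_Ev+(Z\cdot\nabla v)L_Eu.
\end{equation}
By density this extends from products to smooth functions of $(x,y)$, so $(\Gamma_Z,\nu_Z)$ satisfies \eqref{eqn:lin}.

By the choice of $Z$, we have $\Gamma-\Gamma_Z=\gamma'I$ with a scalar $\gamma'$. Let $\nu'=\nu-\nu_Z$. By Lemma \ref{lem:goursat}, every polynomial $\phi(x)$ is the diagonal of an $E$-kernel $K$, and then $\nabla_x\cdot\nabla_yK|_{y=x}=L_0\phi/(2a_0)+Em\phi$. Hence
\[
\langle\gamma',L_0\phi/(2a_0)\rangle+E\langle m\gamma'-\nu',\phi\rangle=0,\qquad E=E_1,E_2.
\]
Both terms must vanish, by density for all $\phi\in C^\infty(\bar\Omega)$. Since $L_0$ maps $C^\infty(\bar\Omega)$ onto itself, $\gamma'=\nu'=0$.

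It remains to see that $Z=0$. Under (G1), this holds because $\mu=0$. Under (G2), identity \eqref{eqn:gauge} with $E=0$ gives $\int(Z\cdot\nabla Y_0^k)L_0\psi=0$ for all smooth $\psi$ vanishing on $\bS$. Hence $Z\cdot\nabla Y_0^k=0$ for $k=1,2$, and $Z=0$.
\end{proof}

\section{The error estimator}\label{sec:est}

From now on, we are in case (I) or (II), we use the notation \eqref{eqn:rho}, and
\[
\epsilon:=\|\Gamma\|_{W^{1,4}(\Omega)}+\|\nu\|_{L^\infty(\Omega)}
\]
is small.

\subsection{Construction of the functional $\cD$}

Let $E=\omega^2>0$, $e_k=e^{ik\theta}$, and let $H_k$ be the Hankel function of the first kind. Define the multiplier $\cM_Ee_k=-\omega H_k'(\omega)H_k(\omega)^{-1}e_k$ on $\bS$ and the symmetric form
\[
\cB_E(\phi,\psi)=\int(a\nabla\phi\cdot\nabla\psi-En\phi\psi)+\langle\cM_E\phi,\psi\rangle,\qquad\phi,\psi\in H^1(\Omega).
\]
Let $R_E:H^*\to H^1(\Omega)$ be its inverse. Regarding $g\in H^{-1/2}(\bS)$ as an element of $H^*$, we define the \emph{boundary data} $\cT_Eg=(R_Eg)|_\bS$. A superscript $0$ refers to the reference medium. By Lemma \ref{lem:bdry} and a Neumann series, $R_E$ exists and $\|R_E-R_E^0\|\le C\epsilon$.

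In this section, $u$ and $v$ denote solutions of $L_Eu=L_Ev=0$ in $C^\infty(\bar\Omega)$, and subscripts on them denote derivatives. We have $u=R_E^0g_u$ with $g_u=(a_0\partial_r+\cM_E)u|_\bS$. Put
\[
T_E(u,v)=\langle(\cT_E-\cT_E^0)g_u,g_v\rangle,\qquad
f_u(\psi)=(\cB_E^0-\cB_E)(u,\psi)=\int(E\nu u\psi-\Gamma\nabla u\cdot\nabla\psi).
\]
Since $R_Eg_u-u=R_Ef_u$, we have $T_E(u,v)=\cB_E^0(v,R_Ef_u)$, that is,
\begin{equation}\label{eqn:born}
T_E(u,v)=f_u(v)+\langle f_v,R_Ef_u\rangle.
\end{equation}
The first term is the linearized residual. For the second, $\|\Gamma\|_{L^2}^2\le\|\Gamma\|_{H^1}\|\Gamma\|_*$ gives
\begin{equation}\label{eqn:crude}
|\langle f_v,R_Ef_u\rangle|\le C\epsilon\rho\,\|u\|_{C^1}\|v\|_{C^1}.
\end{equation}

In $\Omega$, the total field of \eqref{eqn:prob} equals $R_Eg_\zeta$. Here, by the Jacobi--Anger expansion and the Wronskian identity,
\[
g_\zeta=(\partial_r+\cM_E)e^{i\omega x\cdot\zeta}=\sum_kb_ke^{-ik\theta_\zeta}e_k,\qquad b_k=-\frac{2i^{k+1}}{\pi H_k(\omega)},
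\]
and $\theta_\zeta$ is the polar angle of $\zeta$. By Green's representation formula \cite{CK}, an outgoing field with trace $\phi$ on $\bS$ has the far-field pattern $c_\omega E^{-1}\langle\phi,g_{-\hat x}\rangle$. With $u^\zeta=R_E^0g_\zeta$ and $u^{(k)}=R_E^0e_k$, we obtain
\begin{equation}\label{eqn:far}
(\Lambda^\omega-\Lambda_0^\omega)(\hat x,\zeta)=\frac{c_\omega}ET_E(u^\zeta,u^{-\hat x})
=\frac{c_\omega}E\sum_{k,l}(-1)^lb_kb_l\,T_E(u^{(k)},u^{(l)})e^{-ik\theta_\zeta-il\theta_{\hat x}}.
\end{equation}
Thus the numbers $T_E(u^{(k)},u^{(l)})$ are rescaled Fourier coefficients of the residual.

By Lemma \ref{lem:bdry}, each $C^N(\bar\Omega)$ norm of $u^{(k)}$ grows polynomially in $k$. Hence every $E$-kernel has an expansion
\begin{equation}\label{eqn:expand}
K(x,y)=\sum_{k,l}\hat K(k,l)\,u^{(k)}(x)u^{(l)}(y)\quad\mbox{in }C^\infty(\bar\Omega\times\bar\Omega),
\end{equation}
where $\hat K(k,l)$ are the Fourier coefficients of the function obtained by applying $a_0\partial_r+\cM_E$ to $K$ in both variables. For a family of bilinear expressions $B_E(u,v)$, we use the kernels of Proposition \ref{prop:kernel} to define
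\begin{equation}\label{eqn:D}
[B]=\sum_{E\in\{E_0,E_1,E_2\},\,E>0}d_E\sum_{k,l}\hat K_E(k,l)\,B_E(u^{(k)},u^{(l)}),\qquad \cD=\Re[T].
\end{equation}
By \eqref{eqn:far}, $\cD$ is a real linear functional of $\Lambda-\Lambda_0$ whose weights depend only on the reference medium and the frequencies. The kernel omitted in case (I) is constant. Therefore, for multi-indices $\alpha,\alpha'$,
\begin{equation}\label{eqn:rule}
\begin{aligned}
{}[\partial^\alpha u(x)\,\partial^{\alpha'}v(y)]&=\partial_x^\alpha\partial_y^{\alpha'}\cK(x,y)&&\mbox{if }|\alpha|+|\alpha'|\ge1,\\
[E\,\partial^\alpha u(x)\,\partial^{\alpha'}v(y)]&=\partial_x^\alpha\partial_y^{\alpha'}\cK'(x,y)&&\mbox{for all }\alpha,\alpha'.
\end{aligned}
\end{equation}
In particular, $[f_u(v)]=0$, so $\cD$ vanishes on every linearized residual.

\subsection{Positivity on fine scales}

We call a sequence of media \emph{oscillatory} if $\rho>0$, $\epsilon\to0$, and $(\Gamma,\nu)/\rho\rightharpoonup0$ weakly in $H^*$. The index of the sequence is suppressed.

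\begin{prop}\label{prop:pos}
For small $\epsilon$, we have $|\cD|\le C\rho^2$. Along an oscillatory sequence that satisfies {\rm(G1)} or {\rm(G2)}, we have $\liminf\cD/\rho^2>0$.
\end{prop}

\begin{proof}
Call a family $B_E(u,v)$ \emph{bounded} if $|B_E(u,v)|\le C\rho^2\|u\|_{C^N}\|v\|_{C^N}$ for some fixed $N$. Call it \emph{negligible} if, in addition, it is $o(\rho^2)$ along oscillatory sequences for fixed $u,v$. By \eqref{eqn:D} and dominated convergence, $[B]=O(\rho^2)$ in the first case and $[B]=o(\rho^2)$ in the second.

\medskip\noindent\textbf{(i) The corrector.}
Let $\cM e_k=\max(|k|,1)e_k$ and $\cB(\phi,\psi)=\int a\nabla\phi\cdot\nabla\psi+\langle\cM\phi,\psi\rangle$. Let $R^0$ be the inverse of the corresponding coercive form $\cB^0$ with coefficient $a_0$. Define the real vector field $w\in H^1(\Omega)^2$ by
\begin{equation}\label{eqn:w}
\cB(w^i,\psi)=-\int\Gamma^{ij}\partial_j\psi\qquad\mbox{for all }\psi\in H^1(\Omega),
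\end{equation}
and write $\|w\|_\bS$ for the $H^{-1/2}(\bS)$ norm of its trace. By Lemma \ref{lem:w},
\begin{equation}\label{eqn:wbound}
\|w\|_{L^2}+\|w\|_\bS+\|\nabla w\|_*\le C\rho,\qquad\|\Gamma\nabla w^i\|_*\le C\epsilon\rho,
\end{equation}
and $w/\rho\rightharpoonup0$ in $L^2(\Omega)\times H^{-1/2}(\bS)$ along oscillatory sequences. Put $W_u=w^iu_i$ and $r_u=f_u-\cB_E(W_u,\cdot)$. Substituting $R_Ef_u=W_u+R_Er_u$, and its analogue for $v$, in \eqref{eqn:born}, we obtain the exact identity
\begin{equation}\label{eqn:kohn}
T_E(u,v)=\big(f_u(v)+f_u(W_v)+f_v(W_u)\big)-\cB_E(W_u,W_v)+\langle r_u,R_Er_v\rangle.
\end{equation}
Each term in the parentheses contains at most three derivatives of $u$ and $v$ in total, or a factor $E$ and at most one derivative. By \eqref{eqn:rule}, Proposition \ref{prop:kernel}(ii) and \eqref{eqn:Kprime}, these terms contribute exactly zero to $[T]$.

\medskip\noindent\textbf{(ii) The term $\cB_E(W_u,W_v)$.}
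For the same reason, all interior terms that contain $\nabla w$ cancel, and
\[
\Big[\int a\nabla W_u\cdot\nabla W_v-EnW_uW_v\Big]=\int\Big(a^{jl}-\frac nm\delta^{jl}\Big)P_{ijkl}w^iw^k=O(\epsilon\rho^2),
\]
because $a_0=n_0/m$. On the boundary, Lemma \ref{lem:bdry} gives $\cM_E=\cM-\frac E2\cM^{-1}$ up to a compact operator from $H^{-1/2}$ to $H^{1/2}$, whose contribution is negligible.

The form $[\langle\cM W_u,W_v\rangle]$ in $(w^i,w^k)$ has as its kernel the convolution kernel of $\cM$ multiplied by $\partial_{x_i}\partial_{y_k}\cK$. On $\bS\times\bS$, the latter factor is $1-\cos(\theta-\theta')$ times a smooth function. The product of $1-\cos(\theta-\theta')$ and the kernel of $\cM$ is a trigonometric polynomial, since the second differences of $\max(|k|,1)$ vanish for $|k|\ge2$. The form thus has a smooth kernel. It is $O(\rho^2)$, and $o(\rho^2)$ along oscillatory sequences.

Finally, commutators of $\cM^{-1/2}$ with smooth functions have order $-3/2$. Hence $\langle\cM^{-1}W_u,W_v\rangle$ is bounded, and it differs from $\int_\bS u_iv_k\,\cM^{-1/2}w^i\,\cM^{-1/2}w^k$ by a negligible family. We conclude that $[\cB_E(W_u,W_v)]=O(\rho^2)$. Along oscillatory sequences, \eqref{eqn:Kprime} gives
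\begin{equation}\label{eqn:pos1}
-\Re[\cB_E(W_u,W_v)]=\frac12\int_\bS\frac{P_{ijkj}}m\,\cM^{-1/2}w^i\,\cM^{-1/2}w^k+o(\rho^2)\ge c\|w\|_\bS^2-o(\rho^2).
\end{equation}

\medskip\noindent\textbf{(iii) The term $\langle r_u,R_Er_v\rangle$.}
Using \eqref{eqn:w} with the test functions $u_i\psi$, we find
\begin{align*}
r_u(\psi)={}&\int\big(\Gamma^{ij}u_{ij}+E\nu u+u_{ij}(a\nabla w^i)^j+EnW_u\big)\psi-\int w^iu_{ij}(a\nabla\psi)^j\\
&-\big\langle(\cM u_i-u_i\cM)w^i+(\cM_E-\cM)W_u,\psi\big\rangle.
\end{align*}
In the term $E\nu u$, we substitute $Eu=-m^{-1}\Delta u-n_0^{-1}\nabla a_0\cdot\nabla u$. Let $\cH$ be the Hilbert transform on $\bS$, and let $x^\perp=(-x_2,x_1)$, so that $\partial_\theta u_i=u_{ij}x_j^\perp$. Define $S^i=-\nu\,\partial_ia_0/n_0$, and let $S^{ij}\in H^*$ be the symmetrization in $i,j$ of the functional
\begin{equation}\label{eqn:S}
\psi\mapsto\int\Big(\Gamma^{ij}-\frac\nu m\delta^{ij}+(a\nabla w^i)^j\Big)\psi-\int w^i(a\nabla\psi)^j-\int_\bS x_j^\perp(\cH w^i)\psi.
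\end{equation}
These functionals are real and independent of $E$ and $u$. We have $r_u=u_{ij}S^{ij}+u_iS^i+r_u'$, where
\[
r_u'(\psi)=\int\big(w^i(a\nabla u_{ij})^j+EnW_u\big)\psi-\big\langle\big(\cM u_i-u_i\cM-(\partial_\theta u_i)\cH\big)w^i+(\cM_E-\cM)W_u,\psi\big\rangle.
\]
By \eqref{eqn:wbound} and Lemma \ref{lem:bdry}, $S^{ij}$ and $S^i$ are $O(\rho)$ in $H^*$, and $\|r_u'\|_*\le C\rho\|u\|_{C^N}$. Thus $\langle r_u,R_Er_v\rangle$ is bounded, which proves $|\cD|\le C\rho^2$.

Now consider an oscillatory sequence. Up to errors $O(\epsilon\rho)$, the functionals $S^{ij}$ and $S^i$ are fixed bounded linear functions of $(\Gamma,\nu)$ in $H^*$ and $w$ in $L^2(\Omega)\times H^{-1/2}(\bS)$. In the same sense, $r_u'$ is a fixed compact linear function of $w$. Hence $S^{ij}/\rho\rightharpoonup0$, $S^i/\rho\rightharpoonup0$ and $\|r_u'\|_*=o(\rho)$. By Lemma \ref{lem:bdry}(iii), up to negligible terms we may replace $R_E$ by $R^0$ and move smooth factors across it. This turns $\langle r_u,R_Er_v\rangle$ into
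\[
\sum_{\alpha,\alpha'}\langle S^\alpha,R^0(u_\alpha v_{\alpha'}S^{\alpha'})\rangle,
\]
where $\alpha$ and $\alpha'$ are index strings of length one or two. By \eqref{eqn:rule}, only the terms with four derivatives survive in $[\,\cdot\,]$. Let $S=(S^{ij})$, and let $Q$ be the smooth positive square root of $P$, acting on symmetric matrices. Moving one factor $Q$ back across $R^0$, we obtain
\begin{equation}\label{eqn:pos2}
\Re[\langle r_u,R_Er_v\rangle]=\langle(QS)^{ij},R^0(QS)^{ij}\rangle+o(\rho^2)\ge c\|S\|_*^2-o(\rho^2).
\end{equation}

\medskip\noindent\textbf{(iv) Return to the coefficients.}
Suppose that $\liminf\cD/\rho^2\le0$. By \eqref{eqn:kohn}, \eqref{eqn:pos1} and \eqref{eqn:pos2}, we have $\|S\|_*+\|w\|_\bS=o(\rho)$ along a subsequence. In \eqref{eqn:S}, we replace $a$ by $a_0$ at a cost $O(\epsilon\rho)$ and integrate the second term by parts. The boundary terms are $O(\|w\|_\bS)$, and $w^i\partial_ja_0=o(\rho)$ in $H^*$ by compactness. Therefore
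\begin{equation}\label{eqn:eik}
\big\|\Gamma-m^{-1}\nu I+a_0(\nabla w+\nabla w^\top)\big\|_*=o(\rho).
\end{equation}

We claim that $\|w\|_{L^2}=o(\rho)$. Under (G1), put $\mathsf w=w^1+iw^2$. The trace-free part of \eqref{eqn:eik} gives $\|\bar\partial\mathsf w\|_*=o(\rho)$. By the Cauchy transform, each $\phi\in L^2(\Omega)$ equals $\bar\partial\psi$ with $\|\psi\|_{H^1}\le C\|\phi\|_{L^2}$. The claim follows from
\[
\int\mathsf w\phi=-\int\psi\,\bar\partial\mathsf w+\frac12\int_\bS z\,\mathsf w\psi=o(\rho)\|\phi\|_{L^2}.
\]
Under (G2), write $\nabla x_i=J_k^i\nabla Y_0^k$ with smooth $J_k^i$, and let $\psi\in H^2\cap H_0^1(\Omega)$. Condition (G2), applied by density to $J_k^i\psi$, gives
\[
\int\Gamma^{ij}\partial_j\psi=-\int\psi\,\Gamma\nabla Y_0^k\cdot\nabla J_k^i=o(\rho)\|\psi\|_{H^2},
\]
since $\Gamma/\rho\rightharpoonup0$ and $H^2$ embeds compactly in $H^1$. By \eqref{eqn:w} and \eqref{eqn:wbound},
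\[
\int w^iL_0\psi=\int\Gamma^{ij}\partial_j\psi+\int\Gamma\nabla w^i\cdot\nabla\psi+\int_\bS a_0w^i\partial_r\psi=o(\rho)\|\psi\|_{H^2}.
\]
As $L_0:H^2\cap H_0^1\to L^2$ is an isomorphism, the claim holds in this case too.

Lemma \ref{lem:w} now gives $\|\nabla w\|_*=o(\rho)$, so $\|\Gamma-m^{-1}\nu I\|_*=o(\rho)$ by \eqref{eqn:eik}. For a vector field $\psi\in H^2(\Omega)^2$, it follows from \eqref{eqn:w} that
\[
\int\frac\nu m\nabla\cdot\psi=-\cB(w^i,\psi^i)+o(\rho)\|\psi\|_{H^2}=o(\rho)\|\psi\|_{H^2}.
\]
The divergence maps $H^2(\Omega)^2$ onto $H^1(\Omega)$. Hence $\|\nu\|_*=o(\rho)$ and then $\|\Gamma\|_*=o(\rho)$, which contradicts the definition of $\rho$.
\end{proof}

\section{Stability of the inverse problem}\label{sec:stab}

\subsection{The two-sided error estimate}

Proposition \ref{prop:inj} controls the coarse scales, and Proposition \ref{prop:pos} controls the fine ones. Combining them gives the first main result.

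\begin{theorem}[The residual determines the size of the error]\label{thm:est}
In cases {\rm(I)} and {\rm(II)}, there are $\epsilon_0,n_*,M,C>0$, depending only on the reference medium and the frequencies, with the following property. Let $n_\theta\ge n_*$, and let $(a,n)$ be a medium that satisfies {\rm(G1)} or {\rm(G2)} and
\[
\|a-a_0I\|_{W^{1,4}(\Omega)}+\|n-n_0\|_{L^\infty(\Omega)}\le\epsilon_0.
\]
Then the functional $\cD$ in \eqref{eqn:D} satisfies
\[
C^{-1}\rho^2\le\cD+M|\Lambda-\Lambda_0|_\infty^2\le C\rho^2.
\]
In particular, if $\cD$ and the finitely many sampled residuals vanish, then $(a,n)=(a_0I,n_0)$.
\end{theorem}

\begin{proof}
By \eqref{eqn:born}--\eqref{eqn:far}, $|\Lambda-\Lambda_0|_\infty\le C\rho$. With Proposition \ref{prop:pos}, this gives the upper bound for each fixed $M$.

Suppose that the lower bound fails for all choices of the constants. Then for every large integer $N$ there are a medium with $\epsilon\le1/N$ and a grid with $n_\theta\ge N$ such that
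\[
\cD+N|\Lambda-\Lambda_0|_\infty^2<\rho^2/N.
\]
In particular, $\rho>0$ and $\limsup\cD/\rho^2\le0$. Since $|\cD|\le C\rho^2$, we also have $|\Lambda-\Lambda_0|_\infty=o(\rho)$. Pass to a subsequence that satisfies a single gauge condition, and along which $(\Gamma,\nu)/\rho$ has a weak limit $(\Gamma_\infty,\nu_\infty)$ in $H^*$. The limit satisfies the same gauge condition.

The functions $\rho^{-1}f_{u^\zeta}(u^{-\hat x})$ are equicontinuous on $\bS\times\bS$. By \eqref{eqn:born}--\eqref{eqn:far}, they tend to zero uniformly on the grids, and hence everywhere. Therefore
\[
\langle\Gamma_\infty^{ij},u_iv_j\rangle=E\langle\nu_\infty,uv\rangle
\]
for all $u=u^\zeta$ and $v=u^{-\hat x}$. Taking Fourier coefficients in $\zeta$ and $\hat x$ gives the same identity for $u^{(k)}$ and $u^{(l)}$, and \eqref{eqn:expand} then gives \eqref{eqn:lin}. By Proposition \ref{prop:inj}, the limit is zero. The sequence is thus oscillatory, in contradiction with Proposition \ref{prop:pos}.
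\end{proof}

\subsection{H\"older stability}

Summing over the measured frequencies, we put
\[
\delta=\sum_\omega\|\Lambda^\omega-\Lambda_0^\omega\|_{L^2(\bS\times\bS)},\qquad
\delta_\bS=\sum_\omega\|\cT_{\omega^2}-\cT_{\omega^2}^0\|_{H^{-1/2}\to H^{1/2}}.
\]

\begin{theorem}[H\"older stability]\label{thm:holder}
Under the hypotheses of Theorem \ref{thm:est}, the following statements hold.
\begin{enumerate}
\item[\rm(i)] $\rho\le C\delta_\bS^{1/2}$.
\item[\rm(ii)] If the reference medium is polynomial, then $\rho\le C\delta^\kappa$ for some $\kappa>0$. In general, $\rho\le C\delta^{c/\log\log(1/\delta)}$ for some $c>0$ and all small $\delta$.
\item[\rm(iii)] At every reference medium, the exponent $1/2$ in {\rm(i)} is optimal, and $\kappa>1/2$ is impossible. If the residual is replaced by its linearization, no positive exponent is possible.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $T_{kl}=T_E(u^{(k)},u^{(l)})$ and $L=|k|+|l|+2$.

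(i) We have $|T_{kl}|\le C\delta_\bS\le C$. Hence $|\cD|+|\Lambda-\Lambda_0|_\infty\le C\delta_\bS$ by \eqref{eqn:far} and \eqref{eqn:D}, and Theorem \ref{thm:est} applies.

(ii) By \eqref{eqn:far}, the residual is bounded in $H^2(\bS\times\bS)$, so Agmon's inequality gives $|\Lambda-\Lambda_0|_\infty^2\le C\delta$. It remains to bound $\cD$. From \eqref{eqn:far} and \eqref{eqn:hankel},
\begin{equation}\label{eqn:Tkl}
|T_{kl}|\le C\min\big(1,e^{C_1L\log L}\delta\big).
\end{equation}
On $\bS\times\bS$ we have $z^*=1/z$ and $\xi^*=1/\xi$. Suppose that the medium is polynomial, so that $a_0,K_E\in\cE$. Cauchy's estimate on the annuli $\varrho^{-1}\le|z|,|\xi|\le\varrho$ gives, for some $d\ge1$ and all $\varrho\ge1$,
\[
|\hat K_E(k,l)|\le CL^2e^{C\varrho^d}\varrho^{-|k|-|l|}.
\]
The choice $\varrho=L^{1/d}$ yields $|\hat K_E(k,l)|\le Ce^{-c_1L\log L}$. Take $0<2\kappa<\min(1,c_1/C_1)$. By \eqref{eqn:Tkl}, $|T_{kl}|\le C(e^{C_1L\log L}\delta)^{2\kappa}$, and summation gives $|\cD|\le C\delta^{2\kappa}$.

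For a regular medium, a fixed $\varrho>1$ gives $|\hat K_E(k,l)|\le Ce^{-c_2L}$. We split the sum at $L_0=\log(1/\delta)/(4C_1\log\log(1/\delta))$ and obtain $|\cD|\le C(\delta^{1/2}+e^{-c_2L_0/2})$.

(iii) Take $\Gamma=0$ and $\nu=\chi\cos(Nx_1)$, with a fixed small real $\chi\in C_c^\infty(\Omega)\setminus\{0\}$. Then $\rho$ is comparable to $1/N$. Let $g_u$ and $g_v$ be bounded in $H^{-1/2}(\bS)$. Interior regularity gives $\|f_u\|_*+\|f_v\|_*=O(1/N)$ and $f_u(v)=O(N^{-p})$ for every $p$, uniformly in $u$ and $v$. Thus the linearized residual decays faster than every power of $\rho$, while \eqref{eqn:born} gives $\delta\le C\delta_\bS\le C\rho^2$.
\end{proof}

By Remark \ref{rem:class}, the two-frequency problem is therefore H\"older stable at a dense subset of the admissible media. The three-frequency problem is H\"older stable at a dense subset of all smooth positive isotropic media.

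\begin{remark}
One frequency is not enough. If $g-1\in C_c^\infty(\Omega)$ is small, the medium $(g^2a_0,\ g^2n_0+gL_0g/E)$ has the solutions $u/g$. It therefore has the same data as $(a_0,n_0)$ at $\omega=\sqrt E$.
\end{remark}

\subsection{Anisotropic media and the homogeneous background}

The first corollary gives, for nearby media, a quantitative meaning to the comparison of scattering data in \cite[Section 5.5]{Zhou}.

\begin{cor}\label{cor:aniso}
In cases {\rm(I)} and {\rm(II)}, let $(a,n)$ be any medium, possibly anisotropic, for which $\|a-a_0I\|_{C^1(\bar\Omega)}+\|n-n_0\|_{L^\infty}$ is sufficiently small. Then there is a $C^1$ diffeomorphism $\Phi$ of $\bar\Omega$, fixing $\bS$ pointwise, such that \eqref{eqn:main} and Theorem \ref{thm:holder}{\rm(i),(ii)} hold with $\rho=\|\Phi_*(a,n)-(a_0I,n_0)\|_*$.
\end{cor}

\begin{proof}
Take $\Phi$ from Lemma \ref{lem:gauge}. The pushforward satisfies (G2) and has the same scattering data and boundary data as $(a,n)$.
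\end{proof}

At the homogeneous medium, the estimator needs only six forward amplitudes.

\begin{cor}\label{cor:hom}
Let $a_0=n_0=1$, and fix pairwise nonparallel $\zeta_1,\zeta_2,\zeta_3\in\bS$. Then Theorem \ref{thm:est} holds, with constants that also depend on these directions, for
\[
\cD=\frac1{\omega_2^2-\omega_1^2}\sum_{l=1}^3\Re\Big(\frac{\Lambda^{\omega_2}(\zeta_l,\zeta_l)}{c_{\omega_2}}-\frac{\Lambda^{\omega_1}(\zeta_l,\zeta_l)}{c_{\omega_1}}\Big).
\]
In particular, if the grid contains these directions, then $\|\gamma\|_*+\|\eta\|_*\le C|\Lambda|_\infty^{1/2}$.
\end{cor}

\begin{proof}
The proof of Theorem \ref{thm:est} uses only properties (i)--(iii) of the kernels in Proposition \ref{prop:kernel}. They hold for $K_E=\sum_l\cos(\sqrt E\,\zeta_l\cdot(x-y))$. Indeed, $\cK=\frac1{24}\sum_l(\zeta_l\cdot h)^4+O(|h|^6)$, and a quadratic form that vanishes in three pairwise nonparallel directions is zero. This $K_E$ is the symmetrization of $\sum_lu^{\zeta_l}(x)u^{-\zeta_l}(y)$. The formula for $\cD$ now follows from \eqref{eqn:far}, the symmetry of $T_E$, and $d_{E_2}E_2=-d_{E_1}E_1=(E_2-E_1)^{-1}$.
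\end{proof}

\section{Concluding remarks}

At the media considered here, the residual at two frequencies measures the error on all scales at once. The linearized data account for the coarse scales. The fine scales appear with a definite sign in one combination of the data that the linearization annihilates. A method based only on the linearized operator discards this information.

The results have three limitations. They are local. The constants $\epsilon_0$, $n_*$, $M$ and $C$ come from a compactness argument, so explicit values would be needed before \eqref{eqn:main} could certify a numerical reconstruction. Finally, we do not know whether admissibility is necessary when only two frequencies are measured.

\appendix
\section{Auxiliary estimates}\label{app}

We first record the properties of the boundary operators. The Hilbert transform is given by $\cH e_k=-i\operatorname{sgn}(k)e_k$.

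\begin{lemma}\label{lem:bdry}
Let $E=\omega^2>0$.
\begin{enumerate}
\item[\rm(i)] The multiplier $\cM_E-\cM+\frac E2\cM^{-1}$ is $O(k^{-2})$.
\item[\rm(ii)] For smooth $\phi$, the operator $\cM\phi-\phi\cM-(\partial_\theta\phi)\cH$ maps $H^{-1/2}(\bS)$ to $H^{1/2}(\bS)$ with norm at most $C\|\phi\|_{C^N}$, for a fixed $N$.
\item[\rm(iii)] The operators $R^0$ and $R_E^0$ exist. For $s\ge0$, they map sources in $H^s(\Omega)\times H^{s+1/2}(\bS)$ boundedly to $H^{s+2}(\Omega)$. For $\phi\in C^\infty(\bar\Omega)$, the operators $R_E^0-R^0$ and $R^0\phi-\phi R^0$ are compact from $H^*$ to $H^1(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The multiplier $\cM_E$ is even in $k$ and equals $k-\omega H_{k-1}(\omega)/H_k(\omega)$. Thus (i) follows from the asymptotic formula \cite{CK}
\begin{equation}\label{eqn:hankel}
H_k(\omega)=\frac{2^k(k-1)!}{\pi i\,\omega^k}\big(1+O(1/k)\big),\qquad k\to\infty.
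\end{equation}
The operator in (ii) has the matrix entries $\big(\max(|k|,1)-\max(|l|,1)-(k-l)\operatorname{sgn}l\big)\hat\phi(k-l)$. They vanish if $kl>0$. Otherwise $|k-l|=|k|+|l|$, so they decay rapidly.

For (iii), the form $\cB^0$ is coercive. After subtracting the solution of a Dirichlet problem, its equation reduces to one on $\bS$ for the sum of $\cM$ and the Dirichlet-to-Neumann map of $L_0$. This sum is elliptic with principal symbol $(1+a_0)|k|$, which gives the regularity of $R^0$. The difference $\cB_E^0-\cB^0$ is compact and two orders lower than $\cB^0$. By Rellich's lemma and unique continuation, $\cB_E^0$ is injective. The Fredholm alternative, the resolvent identity and bootstrapping give the assertions on $R_E^0$. Finally,
\[
\cB^0(\phi f,\psi)-\cB^0(f,\phi\psi)=\int a_0\nabla\phi\cdot(f\nabla\psi-\psi\nabla f)+\langle(\cM\phi-\phi\cM)f,\psi\rangle
\]
is a compact form on $H^1(\Omega)$, so $R^0\phi-\phi R^0$ is compact.
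\end{proof}

The next lemma bounds the corrector in weak norms.

\begin{lemma}\label{lem:w}
Let $w$ solve \eqref{eqn:w}, with $\epsilon$ small. Then $\|\nabla w\|_*\le C(\|w\|_{L^2}+\|w\|_\bS)$, and \eqref{eqn:wbound} holds. Along an oscillatory sequence, $w/\rho\rightharpoonup0$ in $L^2(\Omega)\times H^{-1/2}(\bS)$.
\end{lemma}

\begin{proof}
The first bound follows by integration by parts. Functions in $W^{1,4}(\Omega)$ are multipliers of $H^1(\Omega)$ and of $H^*$, so $\|\Gamma\nabla w^i\|_*\le C\epsilon\|\nabla w\|_*$. Given a source $(f,g)\in L^2(\Omega)\times H^{1/2}(\bS)$, let $\psi\in H^2(\Omega)$ be its image under $R^0$. Then
\[
\int w^if+\int_\bS w^ig=\cB^0(w^i,\psi)=-\int\Gamma^{ij}\partial_j\psi-\int\Gamma\nabla w^i\cdot\nabla\psi.
\]
The right-hand side is at most $C\big(\rho+\epsilon(\|w\|_{L^2}+\|w\|_\bS)\big)\|\psi\|_{H^2}$. Duality and absorption give \eqref{eqn:wbound}. For fixed $(f,g)$, both terms on the right are $o(\rho)$ along an oscillatory sequence.
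\end{proof}

Finally, harmonic coordinates provide the gauge (G2).

\begin{lemma}\label{lem:gauge}
If $\epsilon'=\|a-a_0I\|_{C^1(\bar\Omega)}+\|n-n_0\|_{L^\infty}$ is small, then there is a $C^1$ diffeomorphism $\Phi$ of $\bar\Omega$, fixing $\bS$ pointwise, such that $\Phi_*(a,n)$ satisfies {\rm(G2)} and has $\epsilon\le C\epsilon'$.
\end{lemma}

\begin{proof}
Let $\nabla\cdot a\nabla Y=0$ in $\Omega$ with $Y=x$ on $\bS$. The maximum principle gives $Y(\bar\Omega)\subset\bar\Omega$, and the $W^{2,4}$ estimate for the Dirichlet problem gives $\|Y-Y_0\|_{W^{2,4}}\le C\epsilon'$. Thus $\Phi=Y_0^{-1}\circ Y$ fixes $\bS$ and is within $C\epsilon'$ of the identity in $W^{2,4}(\Omega)\subset C^1(\bar\Omega)$. It is therefore a diffeomorphism. The bound on $\epsilon$ follows from the formula for the pushforward, since $W^{1,4}(\Omega)$ is an algebra and $a_0,n_0$ are smooth. The components of $Y\circ\Phi^{-1}=Y_0$ solve the static equation for both the pushforward and the reference medium. Subtracting the two equations gives (G2).
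\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} G.~S. Alberti and M.~Santacesaria. Infinite-dimensional inverse problems with finite measurements. {\em Arch. Ration. Mech. Anal.}, 243:1--31, 2022.

\bibitem{AV} G.~Alessandrini and S.~Vessella. Lipschitz stability for the inverse conductivity problem. {\em Adv. in Appl. Math.}, 35:207--241, 2005.

\bibitem{Amb} V.~Ambarzumian. \"Uber eine Frage der Eigenwerttheorie. {\em Z. Phys.}, 53:690--695, 1929.

\bibitem{BMN} P.~Bauman, A.~Marini, and V.~Nesi. Univalent solutions of an elliptic system of partial differential equations arising in homogenization. {\em Indiana Univ. Math. J.}, 50:747--757, 2001.

\bibitem{BIY} E.~Bl{\aa}sten, O.~Yu. Imanuvilov, and M.~Yamamoto. Stability and uniqueness for a two-dimensional inverse boundary value problem for less regular potentials. {\em Inverse Probl. Imaging}, 9:709--723, 2015.

\bibitem{Bourgeois} L.~Bourgeois. A remark on Lipschitz stability for inverse problems. {\em C. R. Math. Acad. Sci. Paris}, 351:187--190, 2013.

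\bibitem{CK} D.~Colton and R.~Kress. {\em Inverse Acoustic and Electromagnetic Scattering Theory}. Springer, Cham, fourth edition, 2019.

\bibitem{COV} C.~Conca, R.~Orive, and M.~Vanninathan. On Burnett coefficients in periodic media. {\em J. Math. Phys.}, 47:032902, 2006.

\bibitem{GHH} H.~Garde, M.~Hirvensalo, and N.~Hyv\"onen. Infinite-dimensional Lipschitz stability in the Calder\'on problem and general Zernike bases. arXiv:2502.16264, 2025.

\bibitem{HH} P.~H\"ahner and T.~Hohage. New stability estimates for the inverse acoustic inhomogeneous medium problem and applications. {\em SIAM J. Math. Anal.}, 33:670--685, 2001.

\bibitem{Isaev} M.~I. Isaev. Exponential instability in the inverse scattering problem on the energy interval. arXiv:1012.5526, 2010.

\bibitem{Kohn} W.~Kohn. Variational methods in nuclear collision problems. {\em Phys. Rev.}, 74:1763--1772, 1948.

\bibitem{Mandache} N.~Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. {\em Inverse Problems}, 17:1435--1444, 2001.

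\bibitem{MS} S.~Mu\~noz-Thon and P.~Stefanov. Local rigidity of conformally Euclidean metrics for the anisotropic Helmholtz equation at fixed energy. arXiv:2610.25314, 2026.

\bibitem{Simonetti} F.~Simonetti. Multiple scattering: The key to unravel the subwavelength world from the far-field pattern of a scattered wave. {\em Phys. Rev. E}, 73:036619, 2006.

\bibitem{Stefanov} P.~Stefanov. Stability of the inverse problem in potential scattering at fixed energy. {\em Ann. Inst. Fourier}, 40:867--884, 1990.

\bibitem{Vekua} I.~N. Vekua. {\em New Methods for Solving Elliptic Equations}. North-Holland, Amsterdam, 1967.

\bibitem{Zhou} Z.~Zhou. On the recovery of two function-valued coefficients in the Helmholtz equation for inverse scattering problems via neural networks. arXiv:2410.01041, 2024.

\end{thebibliography}
\end{document}
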